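# Breaking Rotation Symmetry using Ternary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value precedence breaks all the symmetry of interchangeable values with a chain of small ternary constraints. We study whether such a chain can also break the rotation symmetry of $n$ variables. We allow any variable order and any choice of representatives, and require the auxiliary variables to be determined by the original ones. Let $k$ be $n$ divided by its largest prime power factor. For any fixed number $m\ge2$ of values, with or without value symmetry, a chain of polynomial size exists if and only if $k=O(\log n)$. Lengths $2^a$ thus have polynomial chains, whilst lengths $6^a$ need size $2^{n^{\Omega(1)}}$. When $m$ grows, rotation and value interchangeability can each have a polynomial chain although their combination has none. By contrast, reflection combined with full value interchangeability always has one.

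## 1 INTRODUCTION

Many constraint models are cyclic. A rotating roster may start on any day, and a round table has no first seat. Such models often have value symmetry too, as shifts or colours can be renamed. Ideally we would post constraints that leave one assignment in each symmetry class and that a solver can propagate fully.

Walsh [14] achieves this for interchangeable values by encoding value precedence [7] as a chain of ternary constraints. He also observes that adding lexicographical constraints for rotation or reflection leaves some symmetry unbroken. This raises the question of whether a different chain could break all of it. Such a chain may keep unusual representatives and read the variables in an unusual order, so a lower bound for one particular constraint does not settle the question.

We show that the answer depends on how $n$ factorizes. Write $n=qk$, where $q$ is the largest prime power dividing $n$, and fix the number $m\ge2$ of values. Consider chains that leave exactly one solution per symmetry class, counting auxiliary variables. The least auxiliary domain size $W$ of such a chain satisfies

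$$\frac{\sqrt k}{32\log n}-O(\log n)\;\le\;\log W\;\le\;O(k+\log n).$$

When $k\le n^{1/10}$, we improve the lower bound to $k/2-O(\log n)$. Hence $W$ is polynomial exactly when $k=O(\log n)$. We then let the number of interchangeable values grow, and find that reflection and rotation behave differently.

## 2 BACKGROUND

There are $n\ge2$ variables $X_i$, indexed by $i\in\mathbb Z_n$, with values in $V=\{1,\dots,m\}$, where $m\ge2$. Logarithms are binary, and $[\,\cdot\,]$ is the indicator of a condition. Let $\Gamma$ be any group of permutations of $V$. This covers full, partial and wreath interchangeability, as well as no value symmetry. The group $G=\mathbb Z_n\times\Gamma$ acts on assignments by

$$((g,\sigma)x)_{i+g}=\sigma(x_i).$$

We write $H_h$ for the subgroup of $\mathbb Z_n$ of order $h$. Its cosets are the residue classes modulo $n/h$.

A *chain* consists of an order $\pi(1),\dots,\pi(n)$ of the positions, auxiliary variables $Y_0,\dots,Y_n$, and arbitrary constraints $C_t(X_{\pi(t)},Y_{t-1},Y_t)$ for $1\le t\le n$. Its *width* $S$ is the largest domain size of any $Y_t$. A chain is Berge-acyclic, so propagating its constraints enforces generalized arc consistency (GAC) on their conjunction, in $O(nmS^2)$ time.

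A chain is *unambiguous* if each assignment to the $X_i$ extends to at most one solution. It is *exact* for a group if it is unambiguous and accepts one assignment from each orbit. Without unambiguity, the auxiliary variables would put duplicate solutions back into the model. The ternary encodings in [14] are unambiguous, as are those obtained from deterministic automata or ordered decision diagrams. We write $W(n,\Gamma)$ for the least width of a chain that is exact for $G$.

We describe chains as automata whose state after $t$ steps is $Y_t$. An automaton may make guesses, provided that every wrong guess is rejected.

## 3 VARIABLE ROTATION SYMMETRY

Let $q=p^a$ with $p$ prime. As $\mathbb Z_n\cong\mathbb Z_q\times\mathbb Z_k$, an assignment is a cyclic word of $q$ letters from $V^k$. The group $\mathbb Z_q$ rotates the word, and $\mathbb Z_k$ acts on each letter.

Form a tree whose nodes at depth $j$ are the residues modulo $p^j$, for $0\le j\le a$. The children of a node $r\in\{0,\dots,p^{j-1}-1\}$ at depth $j-1$ are $r+ip^{j-1}$ for $0\le i<p$. We call $i$ the child's *digit*. We read the letters in depth first order of the leaves. The cosets of every subgroup of $\mathbb Z_q$ are then contiguous.

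For a word $y$, let $\mathrm{Per}(y)\le\mathbb Z_q$ be the group of rotations fixing it. The following lemma picks a starting point in each cyclic word in a way that a chain can verify.

**Lemma 1.** *Let $\mathbb Z_k$ act on an alphabet $\Sigma$, where $p\nmid k$. We can assign to each $y\in\Sigma^{\mathbb Z_q}$ a coset $\varphi(y)$ of $\mathrm{Per}(y)$ so that:*

1. *rotating $y$ by $g$ adds $g$ to $\varphi(y)$;*
2. *applying an element of $\mathbb Z_k$ to all letters does not change $\varphi(y)$;*
3. *for each coset $c$, an unambiguous chain of width $(q|\Sigma|)^{O(1)}$ in depth first order tests whether $\varphi(y)=c$.*

**Proof:** Let $p^b$ be the least period of $y$. If $b=0$, put $\varphi(y)=\mathbb Z_q$. Otherwise $y$ labels the nodes at depth $b$, and some set of siblings has labels that are not all equal.

*Marking depth $b$.* Colour each node $r$ at this depth by the $\mathbb Z_k$-orbit of the pair $(y_r,y_{r+p^{b-1}})$. Suppose a set of siblings, with labels $z_0,\dots,z_{p-1}$, all have the same colour. Then $z_1=\kappa z_0$ for some $\kappa\in\mathbb Z_k$. As the group is abelian, $z_{i+1}=\kappa z_i$ for all $i$ modulo $p$. Thus the $p$th power of $\kappa$ fixes $z_0$. Since $p\nmid k$, so does $\kappa$, and the labels are equal.

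Some set of siblings therefore has more than one colour. Fix an ordering of the colours, and mark $r$ if its colour exceeds that of $r+p^{b-1}$. At least one node is marked, and no set of siblings is wholly marked.

*Marking the other depths.* We proceed for $j=b,\dots,1$. Call a node at depth $j-1$ *mixed* if some but not all of its children are marked. If there is such a node, we call level $j$ mixed and mark exactly the mixed nodes at depth $j-1$. Otherwise we call level $j$ *full* and mark the nodes whose children are all marked. Every depth receives a mark, and level $b$ is mixed.

Each mixed node has a *favourite* child. Let $A\subset\mathbb Z_p$ be the digits of its marked children. As $0<|A|<p$, the mean of $A$ is defined modulo $p$. The favourite is the first marked child at or cyclically after this mean. Rotating $y$ preserves the type of each level and translates the marks and favourites.

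*Choosing a path.* We define marked nodes $r_0,\dots,r_b$, starting at the root. If level $j$ is mixed, then $r_j$ is the favourite of $r_{j-1}$.

If level $j$ is full, let $\ell$ be the least mixed level greater than $j$. All $p^{\ell-j}$ descendants of $r_{j-1}$ at depth $\ell-1$ are marked, and hence mixed. Let $\psi$ be the sum of their favourites modulo $p^\ell$. For a node $r$ at depth $j$, put

$$\theta(r)=\sum_{i=0}^{p^{\ell-j}-1}(r+ip^{j-1})\pmod{p^\ell}.$$

This depends only on $r$ modulo $p^j$. When $r$ is a child of $r_{j-1}$, the summands run modulo $p^{\ell-1}$ through those same descendants. So $\theta(r)\equiv\psi\pmod{p^{\ell-1}}$. Moving to the next child adds $p^{\ell-1}$ to $\theta(r)$. Hence exactly one child has $\theta(r)=\psi$, and we take it as $r_j$.

Rotating $y$ by $g$ adds $gp^{\ell-j}$ to $\psi$, and $\theta(r+g)=\theta(r)+gp^{\ell-j}$. By induction on $j$, rotation translates the whole path. We put $\varphi(y)=r_b+p^b\mathbb Z_q$, which gives (1). The period and colours are invariant under $\mathbb Z_k$, which gives (2).

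*The chain.* The coset $c$ specifies $b$ and the proposed path. The chain checks that all leaves below each node at depth $b$ carry the same letter. If $b=0$, nothing more is needed. Otherwise it guesses the type of every level, with level $b$ mixed. It computes the marks at depth $b$ by storing the first two and the latest two labels in the current set of siblings.

At each level, one set of siblings is open at a time. For this set, the chain guesses the mean, using 0 if the parent is not mixed. It stores the number of marks, the sum of their digits modulo $p$, the first mark, and the first mark at or after the guess. When the set closes, these verify the guess and give the parent's mark and favourite. A further bit per level records whether a mixed node has occurred. The deepest wrongly guessed type is thus detected.

At a mixed level, the chain checks the favourite of $r_{j-1}$ directly. At a full level, the descendants in question are known in advance, so $\psi$ is determined by the sum modulo $p$ of their favourites' digits. One counter modulo $p$ suffices. In all we store $O(1)$ letters and $O(\log p)$ bits for each of at most $a$ levels. This gives (3). ⋄

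**Theorem 1.** *With no value symmetry, $W(n,\Gamma)\le(nm^k)^{C}$ for an absolute constant $C$.*

**Proof:** Apply Lemma 1 with $\Sigma=V^k$. Accept $x$ if $0\in\varphi(x)$ and $x$ is lexicographically least, in reading order, among its images under $\mathbb Z_k$. The first condition selects one word from each $\mathbb Z_q$-orbit and is invariant under $\mathbb Z_k$. The two conditions therefore select one word from each $\mathbb Z_n$-orbit. To check the second, we store the current letter and the set of elements of $\mathbb Z_k$ whose comparison is still tied. ⋄

## 4 ROTATION AND VALUE SYMMETRY

We cannot simply add value precedence to this chain, as the two may select different assignments. Instead we choose a starting point for each value separately. The symmetry that remains then acts within short blocks.

**Theorem 2.** *For each fixed $m$, there is a constant $C_m$ such that $W(n,\Gamma)\le(n2^k)^{C_m}$ for all $n$ and $\Gamma$.*

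**Proof:** Let $x^v$ be the 0/1 word marking the occurrences of $v$ in $x$. Apply Lemma 1 with $\Sigma=\{0,1\}^k$, and let $\Phi(x)=(\varphi(x^v))_{v\in V}$. There are at most $(2q)^m$ such tuples of cosets. The group $G$ acts on them: $\mathbb Z_q$ translates the entries, $\Gamma$ permutes them, and $\mathbb Z_k$ does nothing. We have $\Phi(\gamma x)=\gamma\Phi(x)$ for all $\gamma\in G$.

Choose one tuple $c$ from each orbit, and let $R_c$ be its stabilizer. Accept $x$ if $\Phi(x)$ is a chosen tuple $c$ and $x\le_{\rm lex}\gamma x$, in reading order, for every $\gamma\in R_c$. This accepts one assignment from each $G$-orbit.

The chain guesses $c$ and verifies it with $m$ copies of Lemma 1. The tuple determines the group $K=\mathrm{Per}(x)=\bigcap_v\mathrm{Per}(x^v)$. Suppose $(g,\kappa,\sigma)\in R_c$. Its $m!$th power fixes $c$ and does not permute the entries, so $m!\,g\in K$. Hence $g$ lies in

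$$K^+=\{g\in\mathbb Z_q: m!\,g\in K\}.$$

As $\mathbb Z_q$ is cyclic, $K$ has index at most $m!$ in $K^+$.

Each coset of $K^+$ is a contiguous block of letters whose positions are preserved by $R_c$. Its content is determined by at most $m!$ letters, which the chain stores. Elements of $R_c$ that agree modulo $K$ give the same image of $x$, so there are at most $k(m!)^2$ comparisons. The chain keeps one bit for each, recording whether it is still tied, and updates these bits after each block. For fixed $m$, this adds $O(k)$ bits to the state. ⋄

## 5 LENGTHS FAR FROM A PRIME POWER

We now turn to lower bounds. Fix an exact chain of width $S$ for $G$, and let $f(x)\in\{0,1\}$ be the number of solutions extending $x$. As $f$ selects one point from each orbit,

$$\sum_{\gamma\in G}f(\gamma x)=|\mathrm{Stab}_G(x)|. \tag{1}$$

Let $P$ be a prefix of the order. Summing over the auxiliary variable at the end of $P$ writes $f$ as a sum of at most $S$ products of the form $F(x|_P)\,F'(x|_{\overline P})$. For a contiguous segment of the order, the same holds with $S^2$ products. Each function $x\mapsto f(\gamma x)$ has these properties for one of the $n$ translates $\pi-g$ of the order.

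We first simplify the right side of (1) by fixing a few cosets.

**Lemma 2.** *Let $H\le\mathbb Z_n$ have $N$ cosets, where $N\ge\max(7,m+2\log N)$. We can give constant values to at most $m+2\log N$ cosets so that every completion $x$ satisfies*

$$\sum_{\gamma\in G}f(\gamma x)=\sum_{g\in H}[gx=x]. \tag{2}$$

**Proof:** Identify the cosets with $\mathbb Z_N$. For each prime $r\mid N$, choose an element $e_r$ of order $r$. Take $e_r=N/r$, unless $N$ is prime, when we take $e_N=2$. As $N\ge7$, the pairs $\{0,1\}$ and $\{e_r,e_r+1\}$ are pairwise disjoint. Give value 1 to the cosets $0$, $1$ and $e_r$, and value 2 to the cosets $e_r+1$. Give each remaining value to one further coset.

Suppose $(g,\sigma)$ fixes a completion $x$. If $g\notin H$, some power $(g',\sigma')$ has $g'\equiv e_r\pmod N$ for some $r$. Then $x_0=x_1$ forces $x_{g'}=x_{g'+1}$, which is false. So $g\in H$. Every value fills a coset of $H$, and so $\sigma$ is the identity. Now apply (1). ⋄

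Define the *spread* of a subgroup $H$ as

$$\nu(H)=\max_P\sum_O 2\,\frac{|O\cap P|}{|O|}\cdot\frac{|O\setminus P|}{|O|},$$

where $P$ ranges over prefixes of the order and $O$ over cosets of $H$. Each summand is the probability that $P$ separates two independent random members of $O$. Put

$$B=\lceil\log(2|G|S)\rceil+m.$$

The next lemma says that a narrow chain must keep the cosets of every subgroup nearly contiguous. It uses the rank method of Nisan [9] with a random partition, as introduced by Raz [11].

**Lemma 3.** *Every subgroup $H\le\mathbb Z_n$ has $\nu(H)\le256B^2\log n$.*

**Proof:** Suppose $\nu=\nu(H)$ is larger. There are at least $2\nu$ cosets, so Lemma 2 applies. It fixes at most $2B$ of them. In each other coset $O$, choose positions $u_O$ and $v_O$ independently and uniformly. Discard the pairs with $u_O=v_O$, and let $L$ pairs remain.

To a function on assignments we associate a matrix indexed by $\alpha,\beta\in\{1,2\}^L$. Its $(\alpha,\beta)$ entry is the sum of the function over all $x$ such that:

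- $x$ agrees with the fixed cosets and has values in $\{1,2\}$ elsewhere;
- $x_{u_O}=\alpha_O$ and $x_{v_O}=\beta_O$ for each remaining pair.

For $g\in H$, the matrix of $[gx=x]$ is a positive multiple of a Kronecker product of $2\times2$ matrices. The factor for $O$ is the identity if $u_O-v_O\in\langle g\rangle$, and the all-ones matrix otherwise. Each such product is positive semidefinite, and a generator of $H$ gives the identity. The right side of (2) therefore has rank $2^L$.

For a set $P$ of positions, let $D(P)$ be the number of $u_O$ in $P$ minus the number of $v_O$ in $P$. If these numbers are $s$ and $t$, a product $F(x|_P)F'(x|_{\overline P})$ gives a Kronecker product of rank at most

$$2^{\min(s,t)}\,2^{\min(L-s,L-t)}=2^{L-|D(P)|}.$$

Suppose each translate of the order has a prefix with $|D|\ge B$. Then the left side of (2) has rank at most $|G|S2^{L-B}<2^L$, a contradiction. We show that this happens with positive probability.

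Fix a translate of the order, and let $P$ be the corresponding translate of a prefix attaining $\nu$. The number of pairs separated by $P$ is a sum of independent indicators with mean at least $\nu-B\ge\nu/2$. By the Chernoff bound, it is below $\nu/4$ with probability at most $e^{-\nu/16}\le n^{-3}$.

Otherwise, condition on all the unordered pairs, and on the orientation of those not separated by $P$. As a prefix grows from empty to $P$, each separated pair adds an independent uniform sign to $D$. All other changes to $D$ are fixed. Group the signs into consecutive blocks of $16B^2$. The sum of a block takes any given value with probability at most $1/(4B)$. So, whatever the earlier signs, a block ends with $|D|<B$ with probability at most $1/2$. All blocks end this way with probability at most

$$2^{-\lfloor\nu/(64B^2)\rfloor}\le n^{-3}.$$

Over the $n$ translates, the probability of any failure is at most $2n^{-2}<1$. ⋄

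For a prime power the subgroups are nested, and one order suits them all. Large subgroups of coprime order make conflicting demands.

**Theorem 3.** *For all $n\ge2$, $m\ge2$ and $\Gamma$,*

$$\log W(n,\Gamma)\ge\frac{\sqrt k}{32\log n}-\log(4n|\Gamma|)-m.$$

**Proof:** Let $\delta(H)$ be the expected distance in the order between $i$ and $i+g$, for uniform $i\in\mathbb Z_n$ and $g\in H$. This distance is the number of prefixes separating them. Each prefix does so with probability at most $|H|\nu(H)/n$. Hence $\delta(H)\le|H|\nu(H)$.

Let $q_1,\dots,q_s$ be the maximal prime power factors of $n$, so $s\le\log n$. A uniform element of $\mathbb Z_n$ is a sum of independent uniform elements of the $H_{q_j}$. The triangle inequality and Lemma 3 give

$$\frac n4\le\frac{n^2-1}{3n}=\delta(\mathbb Z_n)\le\sum_j\delta(H_{q_j})\le256\,qB^2\log^2n.$$

Thus $B\ge\sqrt k/(32\log n)$, and the bound follows. ⋄

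For example, if $m$ is fixed and $n=6^a$, then $k=2^a$, and the width exceeds $2^{n^{0.19}}$ for large $n$.

Lemma 3 also shows why Section 3 reorders the variables. Let $n$ be composite, with least prime factor $h$. In the natural order, the prefix of length $\lfloor h/2\rfloor n/h$ gives $\nu(H_h)\ge\frac49\sqrt n$. For fixed $m$, an exact chain in the natural order thus has width at least $2^{n^{1/4-o(1)}}$ at all composite lengths.

## 6 LENGTHS CLOSE TO A PRIME POWER

Theorem 3 is too weak to locate the boundary of polynomial size. For this we divide the variables three ways.

A *slice* is a function of three arguments that is the product of a function of one argument and a function of the other two. The *slice rank* of a function is the least number of slices summing to it. It is subadditive, and does not increase when a linear map is applied along one argument. We use Tao's lemma [13]: a real function on $A\times A\times A$ that is nonzero exactly on the diagonal has slice rank $|A|$.

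**Lemma 4.** *Let $H\le\mathbb Z_n$ have order $h\ge2$, and suppose $n/h\ge12h^4\nu(H)^2+3$. Then $H$ has distinct cosets $Q_1,Q_2,Q_3$ such that, in every translate of the order, some segment contains one of them and misses the other two.*

**Proof:** For distinct cosets, write $O\to O'$ if the shortest segment containing $O$ meets $O'$. In that case $O$ is split by a prefix ending at a member of $O'$. A split coset contributes at least $1/h$ to the sum defining $\nu(H)$. Hence each coset has in-degree at most $\Delta=h^2\nu(H)$.

Call an ordered triple of distinct cosets *bad* if each member has an arrow to another member. Choose one such arrow from each. With three vertices and no loops, these arrows contain just one cycle. Some member is therefore reachable from both others, so the triple contains a path $O''\to O'\to O$ or two arrows into one member. With $N=n/h$, there are thus at most $6\cdot2N\Delta^2$ bad triples.

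The ordered triples of distinct cosets form $(N-1)(N-2)>12N\Delta^2$ classes under translation. Some class contains no bad triple, and any member of it will do. ⋄

Every translate of this triple has the same property. We use it as follows. Multiply $f(\gamma x)$ by any product of unary functions of the variables outside $Q_1\cup Q_2\cup Q_3$, and sum over those variables. By the segment decomposition, the result has slice rank at most $S^2$ as a function of $(x|_{Q_1},x|_{Q_2},x|_{Q_3})$.

**Theorem 4.** *Fix $m\ge2$. If $k\le n^{1/10}$, then $\log W(n,\Gamma)\ge k/2-O(\log n)$ for every $\Gamma$.*

**Proof:** We may assume that $n$ is large, $k\ge\log n$ and $S\le2^k$. Then $B=O(k)$, so $\nu(H_k)=O(k^2\log n)$ by Lemma 3. Since $k^9\log^2n=o(n)$, Lemma 4 supplies cosets $Q_1,Q_2,Q_3$ of $H_k$.

Call the $k$ cosets of $H_q$ *rows*. Each row meets each $Q_j$ in one position, and the differences between these three positions are the same in every row. Apply Lemma 2 to $H_q$. This leaves $k'\ge k-m-2\log k$ rows free. Sum (2) over all free variables outside the $Q_j$. We obtain an identity between functions of $\alpha_1,\alpha_2,\alpha_3\in V^{k'}$, the values of the free variables in the three cosets. Its left side has slice rank at most $|G|S^2$.

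On the right, consider the term for $g\in H_q$. If the three positions in a row lie in one coset of $\langle g\rangle$, the term is a positive multiple of $[\alpha_1=\alpha_2=\alpha_3]$. This holds in particular when $g$ generates $H_q$. Otherwise one of the three positions shares its coset with neither of the others. The term is then independent of the corresponding $\alpha_j$, and so is a single slice.

Moving these single slices to the left and applying Tao's lemma gives

$$m^{k'}\le|G|S^2+q.$$

The bound follows on taking logarithms. ⋄

**Theorem 5.** *Fix $m\ge2$ and $\Gamma$. On any infinite set of lengths, $W(n,\Gamma)$ is polynomially bounded if and only if $k=O(\log n)$.*

**Proof:** Sufficiency is Theorem 2. If the width is polynomially bounded, Theorem 3 gives $k=O(\log^4n)$. Theorem 4 then applies for large $n$, and gives $k=O(\log n)$. ⋄

## 7 MANY INTERCHANGEABLE VALUES

We now let $m$ grow and take $\Gamma=\mathrm{Sym}(V)$. On its own, this symmetry has an exact chain of width $m+1$, given by value precedence [14].

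### VARIABLE REFLECTION SYMMETRY

Reflection can be added cheaply if we draw new values from both ends of the domain.

**Theorem 6.** *For all $n$ and $m$, reflection of the variables combined with full value interchangeability has an exact chain of width $O(m^3)$.*

**Proof:** Read the pairs $(X_i,X_{n-1-i})$ from the outside in. Treat a middle variable as a pair with equal entries. Reflection swaps the entries of every pair.

The state holds integers $s,t$ and a flag. The values used so far are $1,\dots,s$ and $m-t+1,\dots,m$. Initially $s=t=0$ and the flag is on. Whilst it is on, $s$ is even, and we write $\tau=(1\,2)(3\,4)\cdots(s-1\;s)$. We then allow the following pairs.

| Kind of pair | Allowed pair | Flag |
|---|---|---|
| two distinct new values | $(s+1,s+2)$ | stays on |
| the same new value twice | $(m-t,m-t)$ | stays on |
| one new and one used value | $(u,s+1)$ with $u$ used | turns off |
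| two used values | $(u,v)$ with $u\le\tau(v)$ | stays on iff $u=\tau(v)$ |

Once the flag is off, each new value must be the least unused one.

By induction, the stabilizer of the pairs read so far is generated by the permutations of the unused values and, if the flag is on, by reflection composed with $\tau$. In every state, we allow exactly one next pair from each orbit of this stabilizer.

Any assignment can therefore be mapped to an accepted one, a pair at a time, without disturbing earlier pairs. Conversely, suppose $x$ and $\gamma x$ are accepted and agree on the first $i$ pairs. Then $\gamma$ stabilizes these pairs. The next pairs are thus allowed members of one orbit, and so are equal. Hence $x=\gamma x$.

The automaton is deterministic. It stores $s$, $t$, the flag, and the first entry of the current pair. ⋄

### VARIABLE ROTATION SYMMETRY

No such polynomial bound holds for rotation. In the next theorem $n$ is a power of two, so rotation alone has an exact chain of polynomial width by Theorem 1.

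**Theorem 7.** *Let $m$ be a power of two and $n=m^{15}$. Then $W(n,\mathrm{Sym}(V))\ge n^{\Omega(\log n)}$.*

**Proof:** We may assume that $m$ is large and $S\le2^m$. Then $B=O(m\log m)$, and Lemma 3 gives $\nu(H_{m^2})=O(m^2\log^3m)$. As $m^{12}\log^6m=o(m^{13})$, Lemma 4 supplies cosets $Q_1,Q_2,Q_3$ of $H_{m^2}$.

Let $d=n/m$, which generates $H_m$, and let $e=d/2$. Define

$$\mu(x)=[x_0=x_1]\,[x_e\ne x_{e+1}]\,\bigl([x_2=x_{2+d}]-[x_2=x_3]\bigr).$$

Translate the $Q_j$ so that they avoid these seven positions. At most 21 of the $m^{13}$ translates fail to do so.

Let $\Lambda$ be the set of cycle types of permutations $\tau$ of $V$ with $\tau^m=\mathrm{id}$. These are the partitions of $m$ into powers of two. For $\lambda\in\Lambda$, let $w_\lambda(x|_{Q_j})$ indicate that $x|_{Q_j}$ uses all $m$ values and is fixed by $(d,\tau)$ for some $\tau$ of type $\lambda$. Since all values occur, this $\tau$ is unique. Consider

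$$T(\lambda_1,\lambda_2,\lambda_3)=\sum_x\mu(x)\,|\mathrm{Stab}_G(x)|\prod_{j=1}^3w_{\lambda_j}(x|_{Q_j}).$$

The functions $\mu$ and $w_\lambda$ are invariant under renaming values. When we substitute (1), the $m!$ terms with a given rotation therefore make identical contributions. Also, $\mu$ is a linear combination of at most $m^7$ products of unary indicators. So $T$ has slice rank at most $nm^7S^2$.

We now evaluate $T$ by summing, for each $(g,\sigma)\in G$, over the assignments that it fixes. There are three cases.

First, suppose $g\notin H_m$. The subgroups of $\mathbb Z_n$ are nested, so $e\in\langle g\rangle$. In any fixed assignment, $x_0=x_1$ then implies $x_e=x_{e+1}$. Hence $\mu(x)=0$.

Second, suppose $g$ generates a proper subgroup of $H_m$. The seven positions lie in distinct cosets of $\langle g\rangle$, all disjoint from the $Q_j$. Exchange the contents of the cosets of $3$ and $2+d$, using the translation between these two positions. This is an involution on the fixed assignments. It negates $\mu$ and preserves the other factors, so the contribution is zero.

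Third, suppose $g$ is one of the $m/2$ generators of $H_m$. A contributing assignment uses all values, so $\sigma^m=\mathrm{id}$. Then $(g,\sigma)$ generates the same group as a unique $(d,\tau)$. For each $g$, the map $\sigma\mapsto\tau$ permutes the solutions of $\tau^m=\mathrm{id}$. Thus

$$T(\lambda_1,\lambda_2,\lambda_3)=\frac m2\sum_{\tau^m=\mathrm{id}}\ \sum_{x:\,(d,\tau)x=x}\mu(x)\prod_jw_{\lambda_j}(x|_{Q_j}).$$

An assignment fixed by $(d,\tau)$ is given by one free value in each coset of $H_m$. The inner sum therefore factorizes as follows.

- Each $Q_j$ consists of $m$ such cosets, so it can use all values. Its factor is positive if $\tau$ has type $\lambda_j$, and zero otherwise.
- The cosets of $0,1,e,e+1$ give $m\cdot m(m-1)$.
- The cosets of $2$ and $3$ give $m(\mathrm{fix}(\tau)-1)$, where $\mathrm{fix}$ counts fixed points.
- Every other coset gives $m$.

As $m$ and all nontrivial cycle lengths are even, $\mathrm{fix}(\tau)$ is even. So $\mathrm{fix}(\tau)-1$ is nonzero, and depends only on the type of $\tau$. Hence $T$ is nonzero exactly on the diagonal, and Tao's lemma gives $|\Lambda|\le nm^7S^2$.

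Finally, for each length $2^i$ with $1\le i\le\frac12\log m$, we may choose any number of cycles up to $\sqrt m/\log m$, and complete the permutation with fixed points. So $|\Lambda|\ge m^{\Omega(\log m)}$, and the theorem follows. ⋄

## 8 RELATED WORK

Law and Lee formalized value precedence [7]. Walsh gave its ternary encoding, and showed by example that combining it with the usual constraints for reflection or rotation is incomplete [14]. He later proved that pruning all symmetric values is NP-hard for lexicographically least representatives of general value symmetries [15]. Theorem 6 uses the familiar idea of choosing one value from each orbit of the current stabilizer, which underlies GE-trees [12]. Our contribution there is a naming of values under which few stabilizers arise.

The closest earlier work is that of Kopparty, Kumar and Saks [6]. In order to index necklaces, they seek a small read-once branching program accepting one rotation of each word. They obtain one for binary words of prime length, using the cycle lemma of Dvoretzky and Motzkin [4]. They report being unable to do so in general, and solve the indexing problem by other means. Theorem 1 gives polynomial unambiguous programs for all prime power lengths and all alphabets. Theorem 5 determines, for each fixed alphabet, the lengths at which polynomial unambiguous programs with a fixed variable order exist. Kopparty et al. also mention, without details, an extension of their approach to lengths with boundedly many prime factors. By Theorem 3, for a product of two primes of similar size, such an extension cannot be a polynomial program of this kind. Normalizing a subset of $\mathbb Z_p$ by its mean, as we do in Lemma 1, is folklore.

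Narodytska and Walsh prove hardness results for orderings other than the lexicographical one [8]. Anders, Brenner and Rattan allow arbitrary representatives, and show that efficient complete breaking of row and column symmetry would put graph isomorphism in coNP [2]. Our bounds are unconditional and apply to a group with only $n$ elements, but concern a more restricted form of encoding. They do not limit specialized algorithms. Indeed, van Doornmalen and Hojny give efficient complete propagators for a class of cyclic groups on 0/1 variables [3], and Adamson ranks binary words up to rotation and renaming in polynomial time [1].

The rank argument in Lemma 3 comes from algebraic complexity [9, 11]. Ramya and Rao [10] and Ghosal and Rao [5] use it against sums of read-once programs with different variable orders. Identity (1) shows that every exact chain for rotation yields such a sum.

## 9 CONCLUSIONS

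We have determined when unambiguous chains of ternary constraints of polynomial size can break all rotation symmetry. For a fixed number of values and any value symmetry, the length must be a prime power times a factor of size $O(\log n)$. With a growing number of interchangeable values, reflection remains polynomial, whilst rotation can be superpolynomial even at powers of two.

Several questions remain. For $k>n^{1/10}$, our bounds leave the exponent between roughly $\sqrt k$ and $k$. We do not know whether the bound in Theorem 7 can be made exponential in $m$. Finally, our lower bounds rely on unambiguity, and it is open whether chains with redundant auxiliary solutions can be much smaller.
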